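\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Zp}{\mathbb{Z}_{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\emergencystretch=3em

\title[Sharp Thresholds for Critical Organization]{Sharp Thresholds for the Critical Organization of $p$-Adic Deep Neural Networks}
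\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study recurrent networks on the $p$-adic integers with activation function $\tanh$. Z\'{u}\~{n}iga-Galindo proved that, for a two-level hierarchical kernel with small global coupling, such a network has exactly $3^{p^{l}}$ states, of which $2^{p^{l}}$ are stable. We replace the smallness assumption by a necessary and sufficient condition, valid for every nonnegative nonincreasing radial kernel: the count at level $l$, together with the indices of the states, holds if and only if the pattern with a single negative leaf is a linearly stable state. For signed and asymmetric kernels with input, we obtain the same count under an explicit row-sum condition with an optimal constant. Under that condition every trajectory at level $l$ converges, and two states are joined by an orbit exactly when their sign patterns are comparable. It follows that Z\'{u}\~{n}iga-Galindo's conjecture on radial kernels is true, with an exact count and on a larger range of couplings. Finally, we determine the exact range of the global coupling, of either sign, for the two-level kernel.
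\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A population of neurons with strong self-excitation has two stable states separated by an unstable one. Hence $N$ uncoupled populations have $3^{N}$ states and store $2^{N}$ patterns. It is natural to ask how much coupling this structure tolerates, and which pattern is the first to be lost.

In \cite{ZG}, the populations are the $N=p^{l}$ balls of radius $p^{-l}$ in the ring $\Zp$ of $p$-adic integers. The central result on critical organization, \cite[Theorem 8.7]{ZG}, concerns a coupling $a>1$ inside each ball and a uniform coupling $b$ between all neurons. It shows that the $3^{N}$ states persist, with their indices, for $|b|$ below a constant $b_{0}(a)$. Three questions are left open there: the extension to general radial kernels \cite[Conjecture 10.1]{ZG}, the exact range of $b$ \cite[Section 10.8, Problem 1]{ZG}, and whether the order on sign patterns describes the connecting orbits \cite[Section 10.4]{ZG}. We strengthen the theorem and answer these questions.

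\subsection{The model}
Let $\bW\in L^{2}(\Zp\times\Zp)$, let $\T$ be the integral operator with kernel $\bW$ for the normalized Haar measure, and let $\bu\in L^{2}(\Zp)$ be the input term. The dynamics of the network is
\begin{equation}
\partial_{t}\bh=-\bh+\T(\tanh\bh)+\bu, \label{Dynamics}
\end{equation}
and its \emph{states} are the equilibria in $L^{2}(\Zp)$. We write $\D^{l}$ for the space of functions that are constant on the cosets of $p^{l}\Zp$, and $\bP_{l}$ for the orthogonal projection onto it. Through their values, the elements of $\D^{l}$ are vectors indexed by $G_{l}=\Zp/p^{l}\Zp$, the set of the $N=p^{l}$ leaves of a rooted tree.

\subsection{Terminology}
Suppose that $\T\D^{l}\subset\D^{l}$ and $\bu\in\D^{l}$, so that (\ref{Dynamics}) restricts to $\D^{l}$. A state in $\D^{l}$ is \emph{hyperbolic} if the Jacobian of the restricted system has no eigenvalue on the imaginary axis. Its \emph{index} is the number of eigenvalues with positive real part, and it is \emph{linearly stable} if it is hyperbolic of index zero. We call the network \emph{fully multistable at level $l$} if it has exactly $3^{N}$ states in $\D^{l}$, all hyperbolic, and exactly $\binom{N}{k}2^{N-k}$ of them have index $k$, for $0\leq k\leq N$.

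A \emph{sign pattern} is an element $\sigma$ of $V^{G_{l}}$, where $V=\{-1,0,1\}$. As in \cite{ZG}, $\sigma\sqsubseteq\tau$ means that $\sigma_{I}\in\{0,\tau_{I}\}$ for all $I$. A \emph{single-defect state} is a state in $\D^{l}$ that is negative at one leaf and positive at all the others.

\subsection{Main results}
For $a>1$, put
\begin{equation}
g_{a}(s)=\artanh s-as,\qquad e_{a}=\sqrt{1-1/a},\qquad M_{a}=g_{a}(-e_{a})>0, \label{Constants}
\end{equation}
and let $r_{a}\in(e_{a},1)$ be defined by $g_{a}(r_{a})=M_{a}$. The constant of \cite{ZG} satisfies $b_{0}(a)\leq M_{a}$.

\emph{General kernels.} Let the matrix of $\T$ on $\D^{l}$ be $\diag(a_{I})+B$, with $a_{I}>1$ and $B$ arbitrary. Theorem \ref{Theorem_general} shows that the network is fully multistable whenever
\[
\sum_{J}|B_{IJ}|\,r_{a_{J}}+|u_{I}|<M_{a_{I}}\qquad\text{for all }I.
\]
Moreover, every trajectory in $\D^{l}$ converges, although $B$ need not be symmetric, and the connecting orbits are described exactly by $\sqsubseteq$. For $a_{I}=a$ and $\bu=0$, the condition says that the absolute row sums of $B$ are less than $M_{a}/r_{a}$. This constant is optimal for every $a>1$ and $l\geq1$ (Example \ref{Example_sharp}).

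\emph{Radial kernels.} Let $\T=\sum_{j}c_{j}\bP_{j}$ with $c_{j}\geq0$ and zero input, and put $A_{l}=\sum_{j\geq l}c_{j}$, $\beta_{l}=\sum_{j<l}c_{j}$. Assume $A_{l}>1$. Theorem \ref{Theorem_radial} states that the network is fully multistable at level $l\geq1$ \emph{if and only if} it has a linearly stable single-defect state. Thus one state controls the existence, the uniqueness and the indices of all the others. Conjecture 10.1 of \cite{ZG} predicts at least $3^{N}$ states, at least $2^{N}$ of them stable, when $\beta_{l}<M_{A_{l}}$. Corollary \ref{Cor_conjecture} gives the exact count in $\D^{l}$ when $\beta_{l}<M_{A_{l}}/r_{A_{l}}$. The ratio of the two bounds tends to infinity at the critical point $A_{l}=1$.

\emph{Hierarchical kernels.} For $\T=a\bP_{l}+b\bP_{0}$, Theorem \ref{Theorem_range} shows that full multistability is equivalent to $b_{-}<b<b_{+}$, with explicit endpoints. This accounts for the asymmetric intervals found numerically in \cite{ZG}.

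\subsection{Organization}
Section \ref{Section_related} discusses earlier work. Section \ref{Section_finite} contains the finite-dimensional reduction and two scalar inequalities. Sections \ref{Section_general}, \ref{Section_radial} and \ref{Section_hierarchical} treat general, radial and hierarchical kernels, respectively. Section \ref{Section_discussion} lists what remains open.

\section{\label{Section_related}Related work}

\subsection{Multistability of Hopfield-type networks}
Cheng, Lin and Shih \cite{CLS} obtained at least $3^{N}$ equilibria by a fixed-point argument on $3^{N}$ boxes. In our notation, with $B$ the off-diagonal part of the weights, their condition is $\sum_{J}|B_{IJ}|+|u_{I}|<M_{a_{I}}$. Their argument already gives the existence part of \cite[Conjecture 10.1]{ZG}. For the stability of $2^{N}$ equilibria they add a hypothesis on the slopes of the activation function. Exact counts and global convergence were proved under further hypotheses, and also in the presence of delays, by Shih and Tseng \cite{ST} and by Cheng, Lin, Shih and Tseng \cite{CLST}.

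Theorem \ref{Theorem_general} shows that, for $\tanh$ and without delays, a condition weaker than the existence condition of \cite{CLS} implies all these conclusions. We use the boxes of \cite{CLS}, and our convergence proof is a variant of the shrinking-interval arguments of \cite{ST,CLST}. The new ingredient is the metric in which the contraction is measured.

\subsection{Coupled bistable units}
MacKay and Sepulchre \cite{MS} continued the stable states of uncoupled bistable units to a range of couplings that does not depend on the size of the network. For a ring of cubic units, Berglund, Fernandez and Gentz \cite{BFG} gave a uniform lower bound for the first bifurcation value and computed this value for rings of at most four units. For three units, the first bifurcation destroys the single-defect states. Bifurcations of clusters in globally coupled bistable units are studied in \cite{SBK}. We are not aware of an earlier necessary and sufficient condition of the type of Theorem \ref{Theorem_radial}.

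\subsection{Classical tools}
The auxiliary function in Lemma \ref{Lemma_Sonin} is of the kind used in Sonin's method \cite[Section 7.31]{Szego}. The substitution $z=r\sin\theta$ is the usual one that makes Chebyshev polynomials uniformly expanding. In Section \ref{Section_radial} we use the standard method of sub- and supersolutions, in the form of Tarski's theorem \cite{Tarski}: an order-preserving self-map $\Phi$ of a complete lattice has a greatest fixed point, which dominates every $x$ with $x\leq\Phi(x)$, and dually a least one.

\section{\label{Section_finite}Finite networks on the tree}

\subsection{Reduction to a level}
From now on $\T\D^{l}\subset\D^{l}$ and $\bu\in\D^{l}$. We write the matrix of $\T$ on $\D^{l}$ as $\diag(a_{I})+B$ with $a_{I}>1$; the diagonal of $B$ need not vanish. We abbreviate $g_{a_{I}},e_{a_{I}},M_{a_{I}},r_{a_{I}}$ to $g_{I},e_{I},M_{I},r_{I}$, and drop the subscript when all the $a_{I}$ are equal. In terms of $z=\tanh h\in(-1,1)^{G_{l}}$, the dynamics on $\D^{l}$ is
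\begin{equation}
\dot{h}_{I}=-g_{I}(z_{I})+(Bz+u)_{I},\qquad I\in G_{l}. \label{Finite}
\end{equation}
We describe states and trajectories by $h$ or by $z$, as convenient. The Jacobian of (\ref{Finite}) is $-H_{B}(z)D$, where
\[
H_{B}(z)=\diag\bigl(g_{I}^{\prime}(z_{I})\bigr)-B,\qquad D=\diag(1-z_{I}^{2}).
\]
It is similar to $-D^{1/2}H_{B}(z)D^{1/2}$. Hence, for symmetric $B$, a state is hyperbolic if and only if $H_{B}(z)$ is invertible, and its index is the number of negative eigenvalues of $H_{B}(z)$.

Inequalities between vectors, strict or not, are meant in every component. The symbols $\succ$ and $\succeq$ refer to quadratic forms.

\begin{lemma}
\label{Lemma_reduction}Let $q_{l}=\Vert(1-\bP_{l})\T\Vert$. If $q_{l}\leq1$, every state belongs to $\D^{l}$. If $q_{l}<1$, every solution of (\ref{Dynamics}) satisfies $\Vert\bh-\bP_{l}\bh\Vert_{2}\rightarrow0$ as $t\rightarrow\infty$, and $\bP_{l}\bh$ solves (\ref{Finite}) up to an additive term that tends to zero.
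\end{lemma}

\begin{proof}
Since $\tanh\bP_{l}\bh\in\D^{l}$, the function $\bff=\bh-\bP_{l}\bh$ satisfies
\[
\partial_{t}\bff=-\bff+(1-\bP_{l})\T(\tanh\bh-\tanh\bP_{l}\bh).
\]
We have $\Vert\tanh\bh-\tanh\bP_{l}\bh\Vert_{2}\leq\Vert\bff\Vert_{2}$, with strict inequality unless $\bff=0$. This gives the first assertion, and also $\Vert\bff(t)\Vert_{2}\leq\exp(-(1-q_{l})t)\Vert\bff(0)\Vert_{2}$. The additive term is $\bP_{l}\T(\tanh\bh-\tanh\bP_{l}\bh)$.
\end{proof}

\subsection{The scalar equation}
Fix $a>1$. The function $g=g_{a}$ is odd and strictly convex on $[0,1)$, and
\[
g^{\prime}(s)=\frac{1}{1-s^{2}}-a,\qquad g^{\prime\prime}(s)=\frac{2s}{(1-s^{2})^{2}},\qquad g^{\prime\prime\prime}(s)=\frac{2(1+3s^{2})}{(1-s^{2})^{3}}.
\]
Its critical points are $\pm e$, and its three inverse branches are
\begin{gather*}
X_{-1}:(-\infty,M]\rightarrow(-1,-e],\qquad X_{0}:[-M,M]\rightarrow[-e,e],\\
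X_{1}:[-M,\infty)\rightarrow[e,1).
\end{gather*}
Note that $X_{-1}(\eta)=-X_{1}(-\eta)$.

\begin{lemma}
\label{Lemma_Sonin}For $|s|\leq r$, we have $g(s)^{2}+(r^{2}-s^{2})g^{\prime}(s)^{2}\geq M^{2}$.
\end{lemma}

\begin{proof}
The left side $S(s)$ is even, and $S(e)=S(r)=M^{2}$. Moreover $S^{\prime}=2g^{\prime}R$, where $R=g-sg^{\prime}+(r^{2}-s^{2})g^{\prime\prime}$. A computation gives
\[
\frac{(1-s^{2})^{2}}{s}R(s)=(1-s^{2})^{2}\,\frac{\artanh s}{s}+(1-s^{2})-2(1-r^{2}).
\]
This function is strictly decreasing on $(0,1)$, because
\[
(1-s^{2})\frac{\artanh s}{s}=1-\sum_{n\geq1}\frac{2s^{2n}}{4n^{2}-1}
\]
is positive and decreasing. By Rolle's theorem, $R$ vanishes at some $s_{\ast}\in(e,r)$. Thus $R>0$ on $(0,s_{\ast})$ and $R<0$ on $(s_{\ast},r)$. Therefore $S$ decreases on $[0,e]$, increases on $[e,s_{\ast}]$ and decreases on $[s_{\ast},r]$, and its minimum is $M^{2}$.
\end{proof}

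\begin{lemma}
\label{Lemma_third}$X_{1}^{\prime\prime\prime}>0$ and $X_{-1}^{\prime\prime\prime}>0$ in the interior of their domains. Consequently, if $s\neq t$ both lie in $[e,1)$, or both in $(-1,-e]$, then
\begin{equation}
\frac{g(s)-g(t)}{s-t}>\frac{2g^{\prime}(s)g^{\prime}(t)}{g^{\prime}(s)+g^{\prime}(t)}. \label{Harmonic}
\end{equation}
\end{lemma}

\begin{proof}
The third derivative of an inverse branch is $(3(g^{\prime\prime})^{2}-g^{\prime}g^{\prime\prime\prime})/(g^{\prime})^{5}$. For $|s|>e$ we have $0<g^{\prime}(s)<s^{2}/(1-s^{2})$, so
\[
g^{\prime}g^{\prime\prime\prime}<\frac{2s^{2}(1+3s^{2})}{(1-s^{2})^{4}}<\frac{12s^{2}}{(1-s^{2})^{4}}=3(g^{\prime\prime})^{2}.
\]
If $s$ or $t$ equals $\pm e$, the right side of (\ref{Harmonic}) is zero and the left side is positive. Otherwise, (\ref{Harmonic}) says that the mean of the strictly convex function $X_{\pm1}^{\prime}$ between $g(s)$ and $g(t)$ is less than the average of its values at the two endpoints.
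\end{proof}

\subsection{Continuation}

\begin{lemma}
\label{Lemma_continuation}Let $a_{I}=a$ and $\bu=0$. Assume that, for every $t\in[0,1]$, all equilibria of (\ref{Finite}) with $tB$ in place of $B$ are hyperbolic. Then the network is fully multistable at level $l$. Its states in $\D^{l}$ are the continuations $\bh_{\sigma}$ of the uncoupled states $z=X_{1}(0)\sigma$, $\sigma\in V^{G_{l}}$, and the index of $\bh_{\sigma}$ is the number of zeros of $\sigma$.
\end{lemma}

\begin{proof}
Since $\tanh$ is bounded, the pairs $(t,h)$ in which $h$ is an equilibrium for $tB$ form a compact set. By the implicit function theorem, this set is a finite covering of $[0,1]$, hence a disjoint union of continuous graphs over $[0,1]$. The index is constant along each graph, and the assertions are clear at $t=0$.
\end{proof}

\section{\label{Section_general}Critical organization for general kernels}
Let $Q=\prod_{I}[-r_{I},r_{I}]$. For a sign pattern $\sigma$, let $Q_{\sigma}\subset Q$ be the box whose $I$-th side is $[-r_{I},-e_{I}]$, $[-e_{I},e_{I}]$ or $[e_{I},r_{I}]$, according as $\sigma_{I}=-1$, $0$ or $1$.

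\begin{theorem}
\label{Theorem_general}Assume that
\begin{equation}
\kappa:=\max_{I}\frac{1}{M_{I}}\Bigl(\sum_{J}|B_{IJ}|\,r_{J}+|u_{I}|\Bigr)<1. \label{Row_sum}
\end{equation}
\begin{enumerate}
\item[(i)] There are exactly $3^{N}$ states $\bh_{\sigma}$ in $\D^{l}$, one for each sign pattern, and $\tanh\bh_{\sigma}$ lies in the interior of $Q_{\sigma}$.
\item[(ii)] The state $\bh_{\sigma}$ is hyperbolic, and its index is the number of zeros of $\sigma$. In particular, the network is fully multistable at level $l$.
\item[(iii)] Every solution of (\ref{Finite}) converges to a state as $t\rightarrow\infty$.
\item[(iv)] For $\sigma\neq\tau$, there is a solution of (\ref{Finite}) that tends to $\bh_{\sigma}$ as $t\rightarrow-\infty$ and to $\bh_{\tau}$ as $t\rightarrow\infty$ if and only if $\sigma\sqsubseteq\tau$.
\item[(v)] If $q_{l}\leq1$, there are no other states in $L^{2}(\Zp)$. If $q_{l}<1$, every solution of (\ref{Dynamics}) converges in $L^{2}(\Zp)$ to some $\bh_{\sigma}$.
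\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an a priori bound.} Suppose that numbers $m_{I}\in[0,1)$ satisfy
\begin{equation}
g_{I}(m_{I})\leq\sum_{J}|B_{IJ}|m_{J}+|u_{I}|\qquad\text{for all }I. \label{Apriori}
\end{equation}
Then $m_{I}<r_{I}$ for all $I$. Indeed, suppose that $\lambda=\max_{I}m_{I}/r_{I}\geq1$ is attained at $I$. By convexity the left side of (\ref{Apriori}) is at least $\lambda M_{I}$, while the right side is at most $\lambda\kappa M_{I}$.

By the variation of constants formula, solutions of (\ref{Finite}) are bounded for $t\geq0$, and (\ref{Apriori}) holds for $m_{I}=\limsup_{t\rightarrow\infty}|z_{I}(t)|$. This remains true if a term tending to zero is added to (\ref{Finite}). If $h$ is a bounded solution on all of $\R$, the same formula gives (\ref{Apriori}) for $m_{I}=\sup_{t}|z_{I}(t)|$. Thus every solution eventually stays in $Q$, and bounded entire solutions, in particular states, lie in $Q$.

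\emph{Step 2: a contraction.} For $z\in Q$ put $\eta=Bz+u$ and $w_{J}=\sqrt{r_{J}^{2}-z_{J}^{2}}$. The plane vector
\[
\Bigl(\eta_{I},\sum_{J}|B_{IJ}|w_{J}\Bigr)=(u_{I},0)+\sum_{J}\bigl(B_{IJ}z_{J},|B_{IJ}|w_{J}\bigr)
\]
has length at most $\kappa M_{I}$, by the triangle inequality. Hence
\begin{equation}
|\eta_{I}|\leq\kappa M_{I},\qquad\sum_{J}|B_{IJ}|w_{J}\leq\sqrt{\kappa^{2}M_{I}^{2}-\eta_{I}^{2}}\leq\kappa\sqrt{M_{I}^{2}-\eta_{I}^{2}}. \label{Field}
\end{equation}
Let $\tilde{z}=\Phi_{\sigma}(z)$ be the unique point of $Q_{\sigma}$ with $g_{I}(\tilde{z}_{I})=\eta_{I}$ for all $I$. It is an interior point. With $\tilde{w}_{I}=\sqrt{r_{I}^{2}-\tilde{z}_{I}^{2}}$, Lemma \ref{Lemma_Sonin} and (\ref{Field}) give
\begin{equation}
\sum_{J}|B_{IJ}|w_{J}\leq\kappa\,|g_{I}^{\prime}(\tilde{z}_{I})|\,\tilde{w}_{I}. \label{Dominance}
\end{equation}
Introduce on $Q$ the coordinates $\theta\in[-\pi/2,\pi/2]^{G_{l}}$ given by $z_{J}=r_{J}\sin\theta_{J}$, and let $d$ be the sup distance in these coordinates. In them $\Phi_{\sigma}$ is smooth, with
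\[
\frac{\partial\tilde{\theta}_{I}}{\partial\theta_{J}}=\frac{B_{IJ}w_{J}}{g_{I}^{\prime}(\tilde{z}_{I})\tilde{w}_{I}}.
\]
By (\ref{Dominance}), $\Phi_{\sigma}$ is a contraction of $(Q,d)$ with constant $\kappa$. Its unique fixed point $z^{\sigma}$ is the only state in $Q_{\sigma}$. Together with Step 1, this proves (i).

\emph{Step 3: the index.} At $z=\tilde{z}=z^{\sigma}$, the Jacobian is similar to the matrix $-D\diag(g_{I}^{\prime}(z_{I}))+tDB$ with $t=1$. Conjugate this matrix by $\diag(w_{I})$ and apply Gershgorin's theorem with (\ref{Dominance}). For every $t\in[0,1]$, each eigenvalue lies within distance $\kappa D_{II}|g_{I}^{\prime}(z_{I})|$ of $-D_{II}g_{I}^{\prime}(z_{I})\neq0$ for some $I$. No eigenvalue meets the imaginary axis, so the index can be read at $t=0$. This proves (ii).

\emph{Step 4: an entire solution contained in $Q_{\sigma}$ is equal to $z^{\sigma}$.} Let $z(t)$ be such a solution and $\tilde{z}(t)=\Phi_{\sigma}(z(t))$, so that
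\[
\dot{h}_{I}=g_{I}(\tilde{z}_{I})-g_{I}(z_{I}).
\]
Suppose that $z_{I}(t_{0})>m:=\sup_{t}\tilde{z}_{I}(t)$. The function $g_{I}$ is strictly monotone on the $I$-th side of $Q_{\sigma}$. Hence, whenever $z_{I}(t)\geq z_{I}(t_{0})$, the derivative $\dot{h}_{I}$ has a fixed sign and modulus at least $|g_{I}(z_{I}(t_{0}))-g_{I}(m)|>0$. Then $h_{I}$ is unbounded in one direction of time, which is impossible. In the same way $z_{I}(t_{0})\geq\inf_{t}\tilde{z}_{I}(t)$. Therefore
\[
\sup_{t}d(z(t),z^{\sigma})\leq\sup_{t}d(\tilde{z}(t),z^{\sigma})\leq\kappa\sup_{t}d(z(t),z^{\sigma}),
\]
and $z(t)\equiv z^{\sigma}$.

\emph{Step 5: convergence.} Consider a solution of (\ref{Finite}), possibly with an additive term tending to zero. For large $t$ it lies in $Q$, and by (\ref{Field}) we have $\dot{h}_{I}>0$ when $z_{I}=e_{I}$ and $\dot{h}_{I}<0$ when $z_{I}=-e_{I}$. So the solution eventually stays in one box $Q_{\sigma}$. If $t_{n}\rightarrow\infty$, the Arzel\`{a}--Ascoli theorem gives a subsequence of $z(t_{n}+\cdot)$ that converges locally uniformly to an entire solution of (\ref{Finite}) in $Q_{\sigma}$. By Step 4 the limit is $z^{\sigma}$, so $z(t)\rightarrow z^{\sigma}$. This proves (iii) and, with Lemma \ref{Lemma_reduction}, also (v).

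\emph{Step 6: connecting orbits.} An orbit from $\bh_{\sigma}$ to $\bh_{\tau}$ lies in $Q$ by Step 1. Along it, each of the conditions $z_{I}>e_{I}$ and $z_{I}<-e_{I}$ is preserved in forward time. Hence $\sigma\sqsubseteq\tau$.

Conversely, let $\sigma\sqsubseteq\tau$ and $T>0$. Given a continuous path $x:[-T,T]\rightarrow Q$, solve the decoupled equations $\dot{h}_{I}=-g_{I}(z_{I})+(Bx(t)+u)_{I}$ with the conditions
\[
\begin{array}{ll}
z_{I}(-T)=\sigma_{I}e_{I} & \text{if }\sigma_{I}\neq0,\\
z_{I}(0)=\tau_{I}e_{I} & \text{if }\sigma_{I}=0\neq\tau_{I},\\
z_{I}(T)=0 & \text{if }\tau_{I}=0.
\end{array}
\]
By (\ref{Field}), the intervals $\pm[e_{I},r_{I}]$ are forward invariant and $[-e_{I},e_{I}]$ is backward invariant. So the solution $z$ lies in $Q_{\sigma}$ on $[-T,0]$ and in $Q_{\tau}$ on $[0,T]$. It depends continuously on $x$, and its Lipschitz constant is bounded independently of $x$ and $T$. By Schauder's theorem the map $x\mapsto z$ has a fixed point, which solves (\ref{Finite}). Letting $T\rightarrow\infty$ along a subsequence, we get an entire solution that lies in $Q_{\sigma}$ for $t\leq0$ and in $Q_{\tau}$ for $t\geq0$. By the compactness argument of Step 5, its limits are $z^{\sigma}$ and $z^{\tau}$.
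\end{proof}

\begin{example}
\label{Example_sharp}Let $l\geq1$, $a_{I}=a$ and $\bu=0$, and let every leaf receive a connection from the leaf $0$ only: $B_{I0}=\beta$, and $B_{IJ}=0$ for $J\neq0$. Assume $\beta\geq M/r$, that is, $\kappa\geq1$. The equation $g(z_{0})=\beta z_{0}$ has three solutions $0,\pm\rho$, and $\rho\geq r$. For $z_{0}=\pm\rho$ we have $|\beta z_{0}|\geq M$, so each of the other coordinates can take at most two values. There are at most $3^{N-1}+2^{N}<3^{N}$ states in $\D^{l}$. Hence (\ref{Row_sum}) cannot be weakened even to $\kappa\leq1$.
\end{example}

\begin{remark}
The proof of (i)--(iv) does not use that $N$ is a power of $p$, so these statements hold for every finite network of the form (\ref{Finite}). Since $b_{0}(a)<M_{a}/r_{a}$, part (iv) applies throughout the range of \cite[Theorem 8.7]{ZG}.
\end{remark}

\section{\label{Section_radial}Critical organization for radial kernels}
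In this section $\bu=0$ and $\T=\sum_{j\geq0}c_{j}\bP_{j}$, with $c_{j}\geq0$ and $\sum_{j}c_{j}<\infty$. These are the operators of the kernels $w(|x-y|_{p})$ with $w$ nonnegative and nonincreasing \cite[Section 10.6]{ZG}. We fix a level $l$ with $a:=A_{l}>1$, and write $\beta=\beta_{l}$.

A \emph{ball} of $G_{l}$ is a residue class modulo $p^{j}$, where $0\leq j\leq l$. Any two balls are nested or disjoint. The matrix of $\T$ on $\D^{l}$ is $a\,\mathrm{Id}+B$, where
\begin{equation}
B=\sum_{U\text{ ball}}\gamma_{U}\one_{U}\one_{U}^{T}, \label{Balls}
\end{equation}
with $\gamma_{U}=c_{j}/|U|$ for a class modulo $p^{j}$, $j<l$, and $\gamma_{U}=0$ for singletons. The matrix $B$ commutes with the translations of $G_{l}$, and its row and column sums equal $\beta$.

Let $\rho$ be the positive solution of $g(\rho)=\beta\rho$. If $z$ is a state for the matrix $tB$, $0\leq t\leq1$, then $m=\max_{I}|z_{I}|$ satisfies $g(m)\leq\beta m$. Hence
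\begin{equation}
|z_{I}|\leq\rho\qquad\text{for all }I. \label{Rho}
\end{equation}

\subsection{Two lemmas on stable states}
We call a symmetric matrix \emph{admissible} if it is positive semidefinite and has nonnegative entries. The matrix $B$ and its principal submatrices are admissible. For admissible $C$ we write $H_{C}(z)=\diag(g^{\prime}(z_{I}))-C$. Note that $H_{C}(z)\succeq0$ implies $|z_{I}|\geq e$ for all $I$, and $H_{C}(z)\succ0$ implies $|z_{I}|>e$.

\begin{lemma}
\label{Lemma_comparison}Let $C$ be admissible, and let $x,z$ have the same signs, with $H_{C}(x)\succeq0$ and $H_{C}(z)\succeq0$. If $g(x)-Cx\leq g(z)-Cz$, then $x\leq z$.
\end{lemma}

\begin{proof}
Suppose that the positive part $v=(x-z)^{+}$ has nonempty support $S$. For $I\in S$, let $\Delta_{I}=(g(x_{I})-g(z_{I}))/v_{I}$, $d_{I}=g^{\prime}(x_{I})$ and $\delta_{I}=g^{\prime}(z_{I})$. Since $C$ has nonnegative entries, $\Delta_{I}v_{I}\leq(Cv)_{I}$ on $S$. Write $v=v^{\prime}+v^{\prime\prime}$, where both vectors are supported on $S$ and
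\[
v_{I}^{\prime}=\frac{\delta_{I}v_{I}}{d_{I}+\delta_{I}},\qquad v_{I}^{\prime\prime}=\frac{d_{I}v_{I}}{d_{I}+\delta_{I}}.
\]
Using $C\succeq0$, and then $H_{C}(x)\succeq0$ and $H_{C}(z)\succeq0$, we obtain
\begin{align*}
\sum_{I\in S}\Delta_{I}v_{I}^{2}\leq\langle Cv,v\rangle & \leq2\langle Cv^{\prime},v^{\prime}\rangle+2\langle Cv^{\prime\prime},v^{\prime\prime}\rangle\\
& \leq2\sum_{I\in S}\bigl(d_{I}(v_{I}^{\prime})^{2}+\delta_{I}(v_{I}^{\prime\prime})^{2}\bigr)=\sum_{I\in S}\frac{2d_{I}\delta_{I}}{d_{I}+\delta_{I}}\,v_{I}^{2}.
\end{align*}
This contradicts (\ref{Harmonic}).
\end{proof}

\begin{lemma}
\label{Lemma_minimum}Let $C$ be admissible, let $f$ be a vector, and put
\[
E(x)=\sum_{I}\int_{0}^{x_{I}}g(s)\,ds-\tfrac{1}{2}\langle Cx,x\rangle-\langle f,x\rangle.
\]
If $z$ is a local minimum of $E$ with $|z_{I}|>e$ for all $I$, then $H_{C}(z)\succ0$.
\end{lemma}

\begin{proof}
We have $g(z)=Cz+f$ and $H_{C}(z)\succeq0$. Suppose that $H_{C}(z)v=0$ with $v\neq0$. Then $w=Cv$ satisfies $w_{I}=g^{\prime}(z_{I})v_{I}$, so $w\neq0$. Let $\sigma_{I}$ be the sign of $z_{I}$, and for small $t$ set $x_{I}(t)=X_{\sigma_{I}}(g(z_{I})+tw_{I})$. Then $x(0)=z$, $\dot{x}(0)=v$ and $g(x(t))=C(z+tv)+f$. Since $C\succeq0$, the function
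\[
\varphi(t)=E(x(t))+\tfrac{1}{2}\bigl\langle C(x(t)-z-tv),\,x(t)-z-tv\bigr\rangle
\]
has a local minimum at $t=0$. In its derivative the terms containing $\dot{x}(t)$ cancel, and $\varphi^{\prime}(t)=\langle z+tv-x(t),w\rangle$. Thus $\varphi^{\prime}(0)=\varphi^{\prime\prime}(0)=0$, and by Lemma \ref{Lemma_third},
\[
\varphi^{(4)}(0)=-\sum_{I}X_{\sigma_{I}}^{\prime\prime\prime}(g(z_{I}))\,w_{I}^{4}<0.
\]
Whatever the value of $\varphi^{\prime\prime\prime}(0)$, this is impossible at a local minimum.
\end{proof}

\subsection{The single-defect state}
The next lemma shows that the total activity of a stable single-defect state falls short of that of the constant state $\rho\one$ by at most $2\rho$. It also turns the state into a strict barrier.

\begin{lemma}
\label{Lemma_barrier}Let $l\geq1$, and let $\xi$ be a linearly stable single-defect state. Then $B\xi\geq0$. Moreover, there are $y\in(e,1)$ and vectors $\zeta^{I}$, $I\in G_{l}$, such that $\zeta_{I}^{I}=-y$, $\zeta_{J}^{I}>0$ for $J\neq I$, and
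\begin{equation}
g(\zeta^{I})>B\zeta^{I}\geq0,\qquad H_{B}(\zeta^{I})\succ0,\qquad\sum_{J\in U}\zeta_{J}^{I}\geq(|U|-2)\rho \label{Barrier}
\end{equation}
for every ball $U$.
\end{lemma}

\begin{proof}
Let $\xi^{I}$ be the translate of $\xi$ whose negative value $-y_{0}$ is at the leaf $I$. Fix $J\neq I$, and let $S=\{I,J\}$ and $C=B_{SS}$. The restrictions $x=-\xi^{J}|_{S}$ and $z=\xi^{I}|_{S}$ have the same signs, and $H_{C}(x)\succ0$, $H_{C}(z)\succ0$. Since $\xi^{I}$ and $\xi^{J}$ are positive outside $S$, the state equations give $g(x)-Cx\leq0\leq g(z)-Cz$. By Lemma \ref{Lemma_comparison}, $x_{J}\leq z_{J}$. Together with (\ref{Rho}), this gives
\[
y_{0}\leq\xi_{J}^{I}\leq\rho\qquad\text{for all }J\neq I.
\]
The function $L(s)=\beta s-g(s)$ is odd, concave on $[0,\rho]$, positive on $(0,\rho)$, and zero at $\rho$. Summing the state equations over all leaves, we find $\sum_{J\neq I}L(\xi_{J}^{I})=L(y_{0})$. If $y_{0}<\rho$, concavity gives $L(\xi_{J}^{I})\geq L(y_{0})(\rho-\xi_{J}^{I})/(\rho-y_{0})$, and therefore
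\[
\sum_{J\neq I}(\rho-\xi_{J}^{I})\leq\rho-y_{0}.
\]
If $y_{0}=\rho$, both sides vanish. Adding the term $J=I$, we get $\sum_{J}(\rho-\xi_{J}^{I})\leq2\rho$. All the terms are nonnegative, so $\sum_{J\in U}\xi_{J}^{I}\geq(|U|-2)\rho$ for every $U$. Only balls with $|U|\geq2$ contribute to (\ref{Balls}), hence $B\xi^{I}\geq0$.

For small $\varepsilon>0$, the implicit function theorem gives a solution $\zeta^{I}$ of $g(\zeta)=B\zeta+\varepsilon\one$ near $\xi^{I}$, with the same signs and with $H_{B}(\zeta^{I})\succ0$. We take these vectors to be translates of one another. By Lemma \ref{Lemma_comparison}, $\zeta^{I}\geq\xi^{I}$, and (\ref{Barrier}) follows.
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{theorem}
\label{Theorem_radial}Let $\T=\sum_{j}c_{j}\bP_{j}$ with $c_{j}\geq0$, let $\bu=0$, and let $l\geq1$ satisfy $A_{l}>1$. The following are equivalent:
\begin{enumerate}
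\item[(i)] there is a linearly stable single-defect state in $\D^{l}$;
\item[(ii)] there are at least $2^{N}$ linearly stable states in $\D^{l}$;
\item[(iii)] the network is fully multistable at level $l$.
\end{enumerate}
In this case the states in $\D^{l}$ are the continuations $\bh_{\sigma}$, $\sigma\in V^{G_{l}}$, of the uncoupled states, and the index of $\bh_{\sigma}$ is the number of zeros of $\sigma$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). Every linearly stable state lies in an open orthant, and by Lemma \ref{Lemma_comparison} each orthant contains at most one. So (ii) implies (i).

Assume (i), and take $y$ and $\zeta^{I}$ from Lemma \ref{Lemma_barrier}. Fix $\rho^{\prime}\in(\rho,1)$, so that $g(\rho^{\prime}\one)>B(\rho^{\prime}\one)$. We show that every state $z$ is hyperbolic, using only this inequality, the form (\ref{Balls}) of $B$, (\ref{Rho}) and (\ref{Barrier}). All of these remain true for $tB$, $0\leq t\leq1$, with the same $\rho$, $\rho^{\prime}$ and $\zeta^{I}$. Lemma \ref{Lemma_continuation} will then give (iii) and the last assertion. Note that $-z$ is also a state.

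\emph{Step 1: if $z_{I}\leq-y$, then $z\leq\zeta^{I}$ and $z_{I}<-y$.} The vector $v=(z-\zeta^{I})^{+}$ vanishes at $I$. If $v_{J}>0$, then $z_{J}>\zeta_{J}^{I}>0$, and the convexity of $g$ gives
\[
g^{\prime}(\zeta_{J}^{I})v_{J}\leq g(z_{J})-g(\zeta_{J}^{I})\leq(B(z-\zeta^{I}))_{J}\leq(Bv)_{J}.
\]
Hence $\langle H_{B}(\zeta^{I})v,v\rangle\leq0$, and $v=0$. It follows that $g(z_{I})=(Bz)_{I}\leq(B\zeta^{I})_{I}<g(-y)$, so $z_{I}\neq-y$.

Applying this to $z$ and $-z$, we see that $G_{l}$ is the disjoint union of
\[
O=\{I;\ |z_{I}|>y\}\qquad\text{and}\qquad Z=\{I;\ |z_{I}|<y\}.
\]

\emph{Step 2: $H_{B}(z)$ is positive definite on the vectors supported on $O$.} Let $\overline{z}$ be the componentwise minimum of $\rho^{\prime}\one$ and the vectors $\zeta^{I}$ with $z_{I}<-y$. Let $\underline{z}$ be the componentwise maximum of $-\rho^{\prime}\one$ and the vectors $-\zeta^{I}$ with $z_{I}>y$. By Step 1 and (\ref{Rho}), $\underline{z}\leq z\leq\overline{z}$. Since $B$ has nonnegative entries, $g(\overline{z})>B\overline{z}$ and $g(\underline{z})<B\underline{z}$. For $I\in O$, the interval $[\underline{z}_{I},\overline{z}_{I}]$ is contained in $(-1,-y]$ or in $[y,1)$, where $g$ is increasing. On the box
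\[
\mathcal{B}=\{x;\ \underline{z}\leq x\leq\overline{z},\ x|_{Z}=z|_{Z}\}
\]
we have
\begin{equation}
g(\underline{z}_{I})<(Bx)_{I}<g(\overline{z}_{I}),\qquad I\in O. \label{Inward}
\end{equation}
Thus the equations $g(\Phi(x)_{I})=(Bx)_{I}$, $I\in O$, define an order-preserving map $\Phi$ of $\mathcal{B}$ into its relative interior. We identify the points of $\mathcal{B}$ with their restrictions to $O$, and put $C=B_{OO}$, $f=B_{OZ}\,z|_{Z}$. The fixed points of $\Phi$ are the solutions in $\mathcal{B}$ of $g(x)-Cx=f$, and $z$ is one of them.

Let $x^{+}$ and $x^{-}$ be the greatest and the least fixed points. Suppose that the lowest eigenvalue $-\mu$ of $H_{C}(x^{+})$ is negative. The off-diagonal entries of this matrix are nonpositive, so by the Perron--Frobenius theorem $-\mu$ has an eigenvector $v\geq0$. For small $t>0$, the point $x=x^{+}+tv$ lies in $\mathcal{B}$. The $I$-th component of $g(x)-Cx-f$ is $-\mu tv_{I}+O(t^{2})<0$ if $v_{I}>0$, and $-t(Cv)_{I}\leq0$ if $v_{I}=0$. So $x\leq\Phi(x)$, which contradicts Tarski's theorem. Hence $H_{C}(x^{+})\succeq0$, and in the same way $H_{C}(x^{-})\succeq0$. By Lemma \ref{Lemma_comparison}, $x^{+}=x^{-}$, so $z$ is the only fixed point.

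By (\ref{Inward}), the function $E$ of Lemma \ref{Lemma_minimum} attains its minimum over $\mathcal{B}$ in the relative interior. The minimizer is a fixed point of $\Phi$, so it is $z$. Lemma \ref{Lemma_minimum} gives $H_{C}(z|_{O})\succ0$.

\emph{Step 3: $H_{B}(z)$ is negative definite on a subspace of dimension $|Z|$.} For a ball $U$, let
\[
B_{U}=\sum_{U^{\prime}\subseteq U}\gamma_{U^{\prime}}\one_{U^{\prime}}\one_{U^{\prime}}^{T},
\]
an admissible matrix on $U$. We construct pairwise disjoint balls $U_{I}\ni I$, $I\in Z$, such that $H_{B_{U}}(z|_{U})$ has a negative eigenvalue for each $U=U_{I}$. This suffices: since $B\succeq\sum_{I\in Z}B_{U_{I}}$, the form $H_{B}(z)$ is negative definite on the span of the corresponding eigenvectors.

If $|z_{I}|<e$, then $g^{\prime}(z_{I})<0$, and we take $U_{I}=\{I\}$.

If $-y<z_{I}\leq-e$, let $U=U_{I}$ be the largest ball containing $I$ such that
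\[
\sum_{J\in U}z_{J}>\sum_{J\in U}\zeta_{J}^{I};
\]
the singleton $\{I\}$ has this property. By (\ref{Barrier}), $\sum_{J\in U}z_{J}>(|U|-2)\rho$. In view of (\ref{Rho}), this forces
\begin{equation}
z_{J}+z_{K}>0\qquad\text{for all distinct }J,K\in U. \label{Pairs}
\end{equation}
In particular $z_{J}>|z_{I}|\geq e$ for $J\in U\smallsetminus\{I\}$, so $z$ and $\zeta^{I}$ have the same signs on $U$. By the maximality of $U$, for every $J\in U$,
\begin{align*}
g(z_{J})-(B_{U}z)_{J} & =\sum_{U^{\prime}\supsetneq U}\gamma_{U^{\prime}}\sum_{K\in U^{\prime}}z_{K}\\
& \leq\sum_{U^{\prime}\supsetneq U}\gamma_{U^{\prime}}\sum_{K\in U^{\prime}}\zeta_{K}^{I}<g(\zeta_{J}^{I})-(B_{U}\zeta^{I})_{J}.
\end{align*}
Also $H_{B_{U}}(\zeta^{I}|_{U})\succ0$, because $B_{U}\preceq B$. If $H_{B_{U}}(z|_{U})$ were positive semidefinite, Lemma \ref{Lemma_comparison} would give $z_{I}\leq-y$, which is false. So this matrix has a negative eigenvalue. Since $g^{\prime}(z_{I})\geq0$, this also shows that $|U|\geq2$.

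If $e\leq z_{I}<y$, we apply the same construction to $-z$. Then (\ref{Pairs}) holds with the opposite inequality.

It remains to check that the balls are disjoint. Those of the last two kinds contain no leaf $J$ with $|z_{J}|<e$, so they miss the singletons. Suppose that two of them, $U_{I}$ and $U_{K}$ with $I\neq K$, intersect. They are nested, say $U_{K}\subseteq U_{I}$. Since $|U_{K}|\geq2$, the pair sums have the same sign in the two balls, so $z_{I}$ and $z_{K}$ have the same sign. But $I$ is the only leaf of $U_{I}$ with the sign of $z_{I}$, a contradiction.

Since $|O|+|Z|=N$, Steps 2 and 3 show that $H_{B}(z)$ is invertible, with exactly $|Z|$ negative eigenvalues.
\end{proof}

\begin{corollary}
\label{Cor_conjecture}Let $l\geq0$, $a=A_{l}>1$ and $\beta_{l}<M_{a}/r_{a}$. Then the network has exactly $3^{p^{l}}$ states in $\D^{l}$, and exactly $2^{p^{l}}$ of them are linearly stable. At these, the linearization on all of $L^{2}(\Zp)$ has its spectrum in the open left half-plane. In particular, \cite[Conjecture 10.1]{ZG} is true. If moreover $A_{l+1}\leq1$, there are no other states in $L^{2}(\Zp)$.
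\end{corollary}

\begin{proof}
Condition (\ref{Row_sum}) holds, and $q_{l}=\Vert\sum_{j>l}c_{j}(\bP_{j}-\bP_{l})\Vert\leq A_{l+1}$. So Theorem \ref{Theorem_general} gives the counts. The linearization at a state $z$ is $-1+\T D$, where $D$ is the multiplication by $1-z^{2}\in\D^{l}$. Both $\T$ and $D$ preserve $\D^{l}$ and its orthogonal complement. On the complement, $\T$ has norm at most $A_{l+1}\leq a$. At a linearly stable state $|z_{I}|>e$ for all $I$, so $\Vert D\Vert<1/a$. Hence $\T D$ has norm less than one on the complement.
\end{proof}

\begin{remark}
(i) Whenever $\sum_{j}c_{j}>1$, there is a unique level with $A_{l}>1\geq A_{l+1}$. By Lemma \ref{Lemma_reduction}, all states belong to $\D^{l}$ for this $l$, whatever the value of $\beta_{l}$. At that level, Theorem \ref{Theorem_radial} concerns all the states of the continuous network.

(ii) A linearly stable state with its only defect at the leaf $0$ is unique, so it is invariant under the automorphisms of the tree that fix $0$. Its value at $I$ therefore depends only on $|I|_{p}$. Condition (i) of Theorem \ref{Theorem_radial} involves $l+1$ unknowns instead of $p^{l}$.

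(iii) As $a\rightarrow1$, the expansion $g_{a}(s)=s^{3}/3-(a-1)s+O(s^{5})$ gives $M_{a}\sim\frac{2}{3}(a-1)^{3/2}$ and $M_{a}/r_{a}\sim\frac{1}{3}(a-1)$. The tolerated coupling is thus of order $a-1$, whereas the proved and the conjectured bounds of \cite{ZG} are $O((a-1)^{3/2})$.
\end{remark}

\section{\label{Section_hierarchical}The exact range for hierarchical kernels}
We now take $\T=a\bP_{l}+b\bP_{0}$ with $a>1$ and $\bu=0$, so that $B=bN^{-1}\one\one^{T}$. All states lie in $\D^{l}$, and they are the solutions of
\begin{equation}
g(z_{I})=\eta\quad\text{for all }I,\qquad\eta=\frac{b}{N}\sum_{J}z_{J}. \label{Mean_field}
\end{equation}
Theorem \ref{Theorem_radial} covers $b\geq0$. For $b<0$ we need one more scalar inequality.

\begin{lemma}
\label{Lemma_monotone}Let $\gamma_{0}=M/e$. For each $j\in V$, the function
\[
\Psi_{j}(\eta)=\frac{\eta+\gamma_{0}X_{j}(\eta)}{\sqrt{M-\eta}}
\]
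is nondecreasing on $[0,M)$.
\end{lemma}

\begin{proof}
For $j=1$ the numerator is positive and increasing, so the claim is clear. For the other branches, put $a^{\prime}=a-\gamma_{0}=e^{-1}\artanh e>1$ and $k(s)=g_{a^{\prime}}(s)=g(s)+\gamma_{0}s$. The positive zero of $k$ is $e$, so $e_{a^{\prime}}<e$. Let $\Theta(s)=k(s)^{2}/(g(s)+M)$.

With $s=-X_{0}(\eta)\in[0,e)$, which increases with $\eta$, we have $\Psi_{0}(\eta)=\sqrt{\Theta(s)}$. With $s=-X_{-1}(\eta)\in(e,1)$, which decreases with $\eta$, we have $\Psi_{-1}(\eta)=-\sqrt{\Theta(s)}$. It is therefore enough to show that $\Theta$ is increasing on $[0,e)$ and on $(e,1)$.

On $[0,e_{a^{\prime}}]$, the function $k^{2}$ increases and $g+M$ is positive and decreases. On $(e_{a^{\prime}},1)$ we use the increasing variable $t=k(s)$, so that $s=Y(t)$, where $Y$ is the upper inverse branch of $g_{a^{\prime}}$. The function
\[
\Gamma(t)=g(Y(t))+M=t-\gamma_{0}Y(t)+M
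\]
satisfies $\Gamma(0)=\Gamma^{\prime}(0)=0$, because $Y(0)=e$. By Lemma \ref{Lemma_third}, applied to $a^{\prime}$, we have $\Gamma^{\prime\prime\prime}<0$. Hence
\[
\frac{1}{\Theta(s)}=\frac{\Gamma(t)}{t^{2}}=\int_{0}^{1}(1-\theta)\,\Gamma^{\prime\prime}(\theta t)\,d\theta
\]
is decreasing in $t$.
\end{proof}

\begin{theorem}
\label{Theorem_range}Let $a>1$, $l\geq1$ and $N=p^{l}$. The network with $\T=a\bP_{l}+b\bP_{0}$ and zero input is fully multistable at level $l$ if and only if $b_{-}<b<b_{+}$, where
\[
b_{-}=-\frac{M_{a}}{e_{a}},\qquad b_{+}=\sup_{0<\eta<M_{a}}\frac{N\eta}{(N-1)X_{1}(\eta)+X_{-1}(\eta)}.
\]
For $b\geq b_{+}$ there are fewer than $2^{N}$ linearly stable states. Moreover, for $N\geq3$,
\begin{equation}
\frac{M_{a}}{r_{a}}<b_{+}\leq\frac{N}{N-2}\,\frac{M_{a}}{r_{a}}. \label{Bounds_b}
\end{equation}
\end{theorem}

\begin{proof}
For $0<\eta<M$ we have $X_{1}(\eta)+X_{-1}(\eta)=X_{1}(\eta)-X_{1}(-\eta)>0$. Also $\eta/X_{1}(\eta)\leq M/r$, because $g(s)/s$ is increasing for $s>0$. So the denominator in $b_{+}$ is positive, and the upper bound in (\ref{Bounds_b}) holds. Letting $\eta\rightarrow M$ gives $b_{+}\geq NM/((N-1)r-e)>M/r$.

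\emph{The case $b\geq0$.} On $(-M,M)$, let
\[
F(\eta)=\eta-\frac{b}{N}\bigl((N-1)X_{1}(\eta)+X_{-1}(\eta)\bigr).
\]
If all $g^{\prime}(z_{I})$ are positive, then $H_{B}(z)\succ0$ if and only if $\frac{b}{N}\sum_{I}1/g^{\prime}(z_{I})<1$. By (\ref{Mean_field}), a linearly stable single-defect state exists if and only if $F$ has a zero with $F^{\prime}>0$. On the other hand, $b<b_{+}$ if and only if $F$ is positive somewhere in $(0,M)$.

A zero with $F^{\prime}>0$ is nonnegative, since $B\xi\geq0$ by Lemma \ref{Lemma_barrier}, and $F$ is positive just to the right of it. Conversely, let $F(\eta_{1})>0$ with $0<\eta_{1}<M$. Since
\[
F(\eta_{1})+F(-\eta_{1})=-\frac{b(N-2)}{N}\bigl(X_{1}(\eta_{1})-X_{-1}(\eta_{1})\bigr)\leq0,
\]
we have $F(-\eta_{1})<0$, and $F$ has a zero $\eta_{0}\in(-\eta_{1},\eta_{1})$. By the mean value theorem, $F^{\prime}$ takes positive values on both sides of $\eta_{0}$. It is concave by Lemma \ref{Lemma_third}, so $F^{\prime}(\eta_{0})>0$. The assertions for $b\geq0$ now follow from Theorem \ref{Theorem_radial}.

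\emph{The case $b_{-}<b<0$.} Write $b=-\gamma$ with $0<\gamma<\gamma_{0}$. By Lemma \ref{Lemma_continuation}, it suffices to show that, for each such $\gamma$, $H_{B}(z)$ is invertible at every state $z$. Replacing $z$ by $-z$ if necessary, we assume $\eta\geq0$ in (\ref{Mean_field}). If $\eta\geq M$, then all $z_{I}\geq-e$, so $\eta\leq\gamma e<M$, a contradiction. Thus $0\leq\eta<M$, and $z_{I}=X_{\sigma_{I}}(\eta)$ for some sign pattern $\sigma$. The number $\eta$ is a zero of $F_{\sigma}(t)=t+\frac{\gamma}{N}\sum_{I}X_{\sigma_{I}}(t)$. By Lemma \ref{Lemma_monotone}, the function
\[
\frac{F_{\sigma}(t)}{\sqrt{M-t}}=\Bigl(1-\frac{\gamma}{\gamma_{0}}\Bigr)\frac{t}{\sqrt{M-t}}+\frac{\gamma}{\gamma_{0}N}\sum_{I}\Psi_{\sigma_{I}}(t)
\]
has positive derivative on $[0,M)$. Therefore $F_{\sigma}^{\prime}(\eta)>0$, and
\[
\det H_{B}(z)=F_{\sigma}^{\prime}(\eta)\prod_{I}g^{\prime}(z_{I})\neq0.
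\]

\emph{The case $b\leq b_{-}$.} Note that $b_{-}=a^{\prime}-a>1-a$. If $b=b_{-}$, then $z=e\one$ is a state and $H_{B}(z)=-B$ is singular. If $b\leq1-a$, then $\langle H_{B}(z)\one,\one\rangle\geq N(1-a-b)\geq0$ for every $z$, so no state has index $N$.

Finally, let $1-a<b<b_{-}$. The constant states are $0$, which has index $N$, and $\pm s\one$, where $s$ is the positive zero of $g_{a+b}$. Since $1<a+b<a^{\prime}$, we have $s<e$. The eigenvalues of $H_{B}(\pm s\one)$ are $g^{\prime}(s)<0$, with multiplicity $N-1$, and $g_{a+b}^{\prime}(s)>0$. So these two states have index $N-1$.

Suppose that a nonconstant state $z$ also has index $N-1$. Since $H_{B}(z)\succeq\diag(g^{\prime}(z_{I}))$, at least $N-1$ of its coordinates lie in $(-e,e)$. They all equal $X_{0}(\eta)$, so the remaining coordinate has modulus at least $e$. Permutations and the change of sign then produce $2N$ nonconstant states of index $N-1$. The number of states of index $N-1$ is therefore $2$ or at least $2N+2$, while full multistability requires $2N$.
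\end{proof}

\begin{remark}
By (\ref{Bounds_b}), $b_{+}\rightarrow M_{a}/r_{a}$ as $l\rightarrow\infty$. Hence $M_{a}/r_{a}$ is the largest constant independent of $l$ for which Corollary \ref{Cor_conjecture} holds, even among two-level kernels.
\end{remark}

\begin{example}
Let $p=2$ and $l=4$. The table compares approximate values of the constants with the intervals on which the counts were observed, on a grid of step $0.025$, in \cite[Section 9.1]{ZG}. The values of $b_{0}(a)$ are also taken from there.
\[
\begin{array}{c|c|c|c|c}
a & b_{0}(a) & M_{a}/r_{a} & (b_{-},b_{+}) & \text{observed}\\ \hline
1.5 & 0.19 & 0.226 & (-0.359,\ 0.251) & [-0.35,\ 0.25]\\
2 & 0.44 & 0.540 & (-0.754,\ 0.605) & [-0.75,\ 0.60]\\
3 & 0.82 & 1.304 & (-1.596,\ 1.471) & [-1.575,\ 1.45]
\end{array}
\]
In each case the observed endpoints are the extreme grid points of $(b_{-},b_{+})$.
\end{example}

\section{\label{Section_discussion}Discussion and open problems}

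\subsection{What the tree adds}
Theorem \ref{Theorem_general} does not use the geometry of the neurons, and its constant is optimal in the worst case. Theorem \ref{Theorem_radial} is exact for each individual kernel, and here the tree is used. A leaf that is unstable only because of feedback from other leaves has an unstable direction supported in a ball of its own. These balls are disjoint, because balls that meet are nested. As a result, when the couplings are varied within this class, no bifurcation can occur at level $l$ as long as the single-defect state remains linearly stable.

\subsection{Further open problems}
\begin{enumerate}
\item We have described the connecting orbits only under (\ref{Row_sum}). Does the description hold in the whole range of Theorem \ref{Theorem_radial}?
\item Does the single-defect criterion, imposed at every neuron, characterize full multistability for all matrices $B$ with nonnegative entries?
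\item Lemmas \ref{Lemma_Sonin} and \ref{Lemma_third} use the explicit form of $\tanh$. For which other sigmoids do the results hold?
\end{enumerate}

\end{document}
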